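# Vortex Solutions of the Adjoint Schrödinger Bridge Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adjoint Schrödinger Bridge Sampler (ASBS) extends Adjoint Sampling from a Dirac source to general sources. It is stated to converge to the Schrödinger bridge whenever each matching stage reaches a critical point. We show that this guarantee fails for quadratic energies. Fix any isotropic Gaussian source, noise schedule and positive definite quadratic energy in even dimension, and any λ > 1. At all sufficiently low temperatures, ASBS has an exact stationary point that samples the energy at asymptotically λ times the intended temperature. For isotropic targets in the plane at low temperature, we also construct runs from the prescribed initial corrector that reach a critical point at every stage and converge geometrically to a law almost singular to the target. Finally, we find a sharp threshold for isotropic planar targets and rotation-equivariant linear drifts. The bridge is the only stationary point in this class if the source variance or the total noise variance is at most **four** times the target variance, and neither constant can be increased. All results concern the population objectives.

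## 1 Introduction

A diffusion sampler for $\nu\propto e^{-E}$ learns a control $u$ so that

$$dX_t=\sigma_tu_t(X_t)\,dt+\sigma_t\,dW_t,\qquad X_0\sim\mu, \tag{1}$$

ends with $X_1\sim\nu$. Adjoint Sampling (AS) [2] takes a Dirac source. It stores only the endpoints of simulated paths and trains on Brownian bridges drawn between them. Liu, Choi, Chen, Miller and Chen [1] introduced ASBS, which admits a general source by alternating this regression with a second one for a *corrector*.

Their main guarantee [1, Theorem 3.2] is convergence to the Schrödinger bridge (SB), provided that every stage attains a critical point. Criticality is the natural hypothesis, because it is what stop-gradient training aims at. Blessing et al. [4] later placed AS and ASBS in a common fixed-point framework, and listed conditions for uniqueness and convergence as an open problem.

We ask how far the source can be widened before criticality stops certifying the answer. We study Gaussian targets, which have no barriers and no modes to miss. A non-Dirac source allows $X_1$ to be correlated with a *rotated* copy of $X_0$. The regression can then return a drift that spins the particles through extra full turns and reproduces the same incorrect endpoints. We call these solutions **vortices**.

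Our contributions are as follows.

- **Wrong temperatures.** For every positive definite quadratic energy in dimension $d\ge2$, every isotropic Gaussian source and every noise schedule, ASBS has incorrect stationary points at low temperature (Theorem 3.1).
- **Wrong limits.** For isotropic planar targets at low temperature, the alternating scheme can converge geometrically to a vortex. If the source is wide relative to the noise, every stage is locally stable among rotation-equivariant linear drifts (Theorem 3.2).
- **A sharp threshold.** For the same targets and drifts, a vortex requires both the source variance and the noise variance to exceed four times the target variance. Both constants are optimal (Theorem 3.3).

## 2 Preliminary

**Critical and stationary points.** Put $\varepsilon=\int_0^1\sigma_t^2dt$. Let $(X_0,X_1)$ be the endpoints of (1), and let $\hat X_t$ be the bridge of the uncontrolled process between them. With this sampling law frozen, the Adjoint Matching (AM) and Corrector Matching objectives of [1] are minimized, over all measurable functions, by

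$$\Phi_h(u)_t(x)=-\sigma_t\,\mathbb E\big[(\nabla E+h)(X_1)\mid \hat X_t=x\big],\qquad \Psi(u)(y)=\varepsilon^{-1}\,\mathbb E[X_0-X_1\mid X_1=y].$$

We use three terms.

- A control $u$ is *critical for $h$* if $u=\Phi_h(u)$.
- A *run* of ASBS [1, Algorithm 1] starts from $h^{(0)}=0$, takes $u^{(k)}$ critical for $h^{(k-1)}$, and sets $h^{(k)}=\Psi(u^{(k)})$.
- A pair $(u,h)$ is *stationary* if $u=\Phi_h(u)$ and $h=\Psi(u)$.

The SB is stationary [1, Section 3.2]. These notions are invariant under the time change $t\mapsto\varepsilon^{-1}\int_0^t\sigma_s^2ds$, so we take $\sigma_t=\sqrt\varepsilon$.

**Gaussian setting.** Throughout,

$$\mu=\mathcal N(0,aI),\qquad E(x)=\frac{x^\top Kx}{2T},\qquad \nu=\mathcal N(0,TK^{-1}),$$

where $a>0$, $K\succ0$, and $T>0$ is the temperature. Rescaling space multiplies $a,\varepsilon,T$ by a common factor.

Consider a centered Gaussian coupling with $B=\mathbb E X_1X_1^\top$ and $C=\mathbb E X_1X_0^\top$. The covariance of $\hat X_t$ is

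$$V_t=(1-t)^2aI+t(1-t)(C+C^\top+\varepsilon I)+t^2B .$$

Write a linear corrector as $h(y)=-gy/\varepsilon$. By Gaussian conditioning, AM returns the drift $\sigma_tu_t(x)=A_tx$ with

$$A_t=\Gamma\big((1-t)C+tB\big)V_t^{-1},\qquad \Gamma=g-\varepsilon K/T, \tag{2}$$

and Corrector Matching returns

$$g=I-C^\top B^{-1}. \tag{3}$$

Let $\dot F_t=A_tF_t$ with $F_0=I$. Solving the linear SDE shows that the drift (2) reproduces the coupling if and only if

$$C=aF_1,\qquad B=\frac{CC^\top}{a}+N,\qquad N:=\varepsilon\int_0^1(F_1F_t^{-1})(F_1F_t^{-1})^\top dt. \tag{4}$$

A solution of (2) and (4) is therefore a critical point, and it is stationary if (3) also holds. Since $N\succ0$, any solution defines a valid coupling. These points are critical with respect to *all* perturbations of the control, including nonlinear ones.

We often use the time $\tau=t/(1-t)$. Then $dt=d\tau/(1+\tau)^2$ and $A_t\,dt=\Lambda(\tau)\,d\tau$, where

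$$\Lambda=\frac{\Gamma(C+\tau B)Q^{-1}}{1+\tau},\qquad Q=aI+\tau(C+C^\top+\varepsilon I)+\tau^2B. \tag{5}$$

In this time variable we write $F(\tau)$, so that $F(\infty)=F_1$.

**Rotation-equivariant drifts.** When $d=2$ and $K=I$, identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal R$ be the class of drifts $x\mapsto A_tx$ with $A\in C([0,1];\mathbb C)$. These are the linear drifts that commute with rotations. For them, $B=b>0$ and $C=c\in\mathbb C$ are scalars, transposition is conjugation, and $F_t=\exp\int_0^tA$.

## 3 Vortex Solutions

The theorems of this section are proved in Appendix B.

### 3.1 Stationary Points at the Wrong Temperature

**Theorem 3.1 (Wrong temperature).** *Let $d$ be even. Fix any $K\succ0$, $a>0$, $\varepsilon>0$ and $\lambda>1$. For all sufficiently small $T$, ASBS has a stationary point with linear drift and linear corrector whose terminal law is $\mathcal N(0,B_T)$, where*

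$$B_T/T\longrightarrow\lambda K^{-1}\qquad(T\to0).$$

*For odd $d\ge3$, the same holds on the span of $d-1$ orthogonal eigenvectors of $K$, and the remaining coordinate is sampled correctly.*

In particular, no fixed choice of source variance $a>0$ and noise schedule makes stationarity sufficient at all temperatures.

### 3.2 Convergence of the Alternating Scheme to a Vortex

We model training within one stage by the flow $\partial_su=\Phi_h(u)-u$. This is the small-step limit of damped fixed-point iteration, as used in [4].

**Theorem 3.2 (Wrong limit).** *Let $d=2$ and $K=I$. There are positive functions $\theta_0(\cdot)$ and $a_0(\cdot)$ with the following property. Fix $a,\varepsilon>0$ and $\theta\in(0,1)$ such that*

$$\text{(A)}\ \ \theta\le\theta_0(a/\varepsilon)\qquad\text{or}\qquad\text{(B)}\ \ a/\varepsilon\ge a_0(\theta).$$

*Then the following hold for all sufficiently small $T$.*

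1. *There is a run of ASBS in $\mathcal R$ that converges to a stationary point, with contraction factor $O(T)$ per stage. Every iterate, and the limit, has terminal law $\mathcal N\big(0,(\theta a+O(T))I\big)$.*
2. *A critical point with such a terminal law also exists when $h$ is the exact SB corrector.*
3. *Under (B), each of these critical points is locally exponentially stable in $\mathcal R$ for the training flow of its stage.*

The target is $\mathcal N(0,TI)$, so the total variation error of the limit tends to $1$ as $T\to0$. Part 1 is a counterexample to [1, Theorem 3.2] under its stated hypothesis of criticality. Part 2 shows that a perfect corrector does not remove the problem.

### 3.3 The Sharp Threshold

**Theorem 3.3 (Threshold).** *Let $d=2$ and $K=I$, and fix $T>0$.*

1. *If $\min(a,\varepsilon)\le4T$, the SB is the only stationary point with drift in $\mathcal R$.*
2. *Fix $\varepsilon>4T$. For all large $a$ there is a stationary point in $\mathcal R$ whose terminal variance $b$ satisfies $b/a\to\theta$ as $a\to\infty$, for some $\theta\in(0,1)$.*
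3. *Fix $a>4T$. For all large $\varepsilon$ there is a stationary point in $\mathcal R$ whose terminal variance tends to $\frac12\big(a+\sqrt{a^2-4aT}\big)>2T$ as $\varepsilon\to\infty$.*

Within $\mathcal R$, uniqueness therefore holds for every noise schedule exactly when the standard deviation of the source is at most twice that of the target. Large noise makes the base process nearly memoryless, but by part 3 it does not restore uniqueness.

## 4 Theoretical Analysis

**How a vortex closes up.** Take $T=1$, $c=am$ and $b=a|m|^2+s$, where $\operatorname{Im}m>0$ and $s>0$. Thus $X_1$ equals $mX_0$ plus noise of variance $s$. As $a\to\infty$, equations (2) and (3) give

$$A_t\to\frac{m-1}{1-t+tm}-\varepsilon\,\frac{m}{1-t+tm}, \tag{6}$$

uniformly in $t$ and locally uniformly in $(m,s)$. The first term moves $X_0$ to $mX_0$ along a straight line. The second term comes from the energy and ought to correct the endpoint. Integrating gives

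$$F_1\to m\,e^{-\varepsilon\psi(m)},\qquad \psi(m):=\int_0^1\frac{m\,dt}{1-t+tm}=\frac{m\operatorname{Log}m}{m-1}. \tag{7}$$

If $\varepsilon\psi(m)\in2\pi i\mathbb Z$, the correction is a whole number of turns and leaves no trace in $F_1$. The next lemma provides such an $m$ as soon as $2\pi/\varepsilon<\pi/2$, that is, $\varepsilon>4$.

**Lemma 4.1.** *On the open upper half-plane:*

- *(a) $\psi$ takes every value $iv$ with $0<v<\pi/2$ at some point with $|m|<1$;*
- *(b) $\operatorname{Re}\psi$ takes both signs on every half-circle $|m|=\rho$ with $0<\rho<1$;*
- *(c) if $\operatorname{Re}\psi(m)=0$, then $\operatorname{Re}\big(m\psi'(m)\big)>0$.*

*Proof.* The function $\psi$ extends continuously to the closed upper half-disc, with $\psi(0)=0$. It is positive on $(0,1]$, and

$$\psi(e^{i\phi})=\frac{\phi\,e^{i\phi/2}}{2\sin(\phi/2)},\qquad \psi(-\rho)=\frac{\rho(\log\rho+i\pi)}{1+\rho}.$$

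This gives (b). The image of the boundary runs from $0$ to $i\pi/2$ through the right half-plane and returns through the left half-plane. The argument principle gives (a).

For (c), the integral in (7) shows that $\operatorname{Im}\psi>0$. It thus suffices to show $\operatorname{Im}(m\psi'/\psi)<0$. With $m=e^{\ell+i\phi}$,

$$\operatorname{Im}\frac{m\psi'}{\psi}=-\frac{\phi}{\ell^2+\phi^2}+\frac{\sin\phi}{2\cosh\ell-2\cos\phi}.$$

This is negative because $\phi(2\cosh\ell-2)\ge\ell^2\sin\phi$ and $\phi(2-2\cos\phi)>\phi^2\sin\phi$. The second inequality is $2\tan(\phi/2)>\phi$. ∎

**Where the convergence argument needs more.** The proof of [1, Theorem 4.1] identifies each half bridge with a stochastic control problem. Its last step takes the critical point of the bridge-based AM objective to be the optimal control. The optimal control is indeed critical, but the converse fails. The identification of ASBS with Iterative Proportional Fitting is unaffected if one assumes that each stage returns the optimal control itself.

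## 5 Related Works

**Critical points of matching objectives.** Domingo-Enrich et al. [3, Proposition 7] show that the optimal control is the only critical point of AM when intermediate states come from the controlled trajectories; see also [5]. For bridge-based training with a Dirac source, [2, Theorem 3.2] identifies a fixed point as optimal when it is also invariant under projection onto Schrödinger bridges. Our results are consistent with both. With a Dirac source, $c=0$, so stationary drifts in $\mathcal R$ are real and cannot rotate.

Shen et al. [6] give a uniqueness criterion for stop-gradient regression under a fixed sampling law. He et al. [7] prove global convergence for a different fixed-point sampler on finite spaces. Theorem 3.2(2) shows that the ASBS instance of the framework in [4] can have several fixed points, even between isotropic Gaussians. It says nothing about the independent-coupling sampler proposed there.

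**Rotations in rectified flow.** The closest earlier idea is Liu's observation [8, Example 3.5] that rotating a Gaussian gives a straight but non-optimal coupling. Hertrich, Chambolle and Delon [9] give other non-optimal fixed points, and Pham et al. [10] relate straightness to rotation angles. Those flows are deterministic and preserve the correct marginals. Vortices exist at positive noise and have the wrong terminal marginal.

## 6 Conclusion and Limitation

Exact solution of both matching equations does not certify that ASBS samples its target, even for a Gaussian. For isotropic planar targets and drifts in $\mathcal R$, it does so when $\min(a,\varepsilon)\le4T$, and the constant is optimal in each variable.

Our existence results are exact for the unrestricted population objectives without gradient clipping. Uniqueness and stability are proved only within $\mathcal R$. We do not show that training from $u=0$ reaches a vortex. Low-temperature vortex paths also travel far from the bridge samples, where a neural network need not extrapolate linearly, so we make no claim about the experiments in [1]. Vortex drifts are not gradients. Whether the potential parametrization suggested in [1, Appendix D.4] restores uniqueness remains open.

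## A Additional Preliminary

We use two standard facts. The second underlies the method of averaging [11].

**Lemma A.1.** *Let continuous maps $f_\delta$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ converge uniformly near $p_0$ to a $C^1$ map $f$. Suppose that $f(p_0)=0$ and that $Df(p_0)$ is invertible. Then for all small $\delta$, $f_\delta$ has a zero $p_\delta$, and $p_\delta\to p_0$.*

*Proof.* The map $p\mapsto p-Df(p_0)^{-1}f_\delta(p)$ eventually sends any sufficiently small closed ball about $p_0$ into itself. Apply Brouwer's theorem. ∎

**Lemma A.2.** *Let the matrix functions $M,\tilde M$ have $L^1(0,\infty)$ norms at most $k$. The propagators of $Z'=MZ$ and $\tilde Z'=\tilde M\tilde Z$ between any two times differ by at most $C_k\sup_\tau\|\int_0^\tau(M-\tilde M)\|$.*

*Proof.* Integrate $(\tilde Z^{-1}Z)'=\tilde Z^{-1}(M-\tilde M)Z$ by parts. By Grönwall's inequality, the suprema and total variations of $Z$ and $\tilde Z^{\pm1}$ are bounded in terms of $k$. ∎

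## B Proofs

Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 3.1

Rescale so that $\varepsilon=1$. In an eigenbasis of $K$, equations (2)–(4) decouple for block-diagonal $B$ and $C$. It therefore suffices to treat $d=2$. A leftover coordinate is given its one-dimensional SB.

**Step 1: parameters.** Put

$$\delta=\sqrt T,\quad L=\log\frac1\delta,\quad j(\tau)=\frac1{(1+\tau)(a+\tau)},\quad J=\int_0^\infty j,\quad \chi(b)=\frac{2b(b-1)}{2b-1}.$$

Define $\omega_0>0$ by $\omega_0^2=a\chi(\lambda)\sqrt{\det K}$. Let $n$ be an integer nearest to $\omega_0J/(2\pi\delta)$.

The system (4) has seven scalar equations. We use seven real parameters $(b,G,S,\rho,\phi)$, where $b>1$, the matrix $G\succ0$ has determinant $1$, the matrix $S$ is symmetric and traceless, and $\rho,\phi\in\mathbb R$. Let $R$ be the rotation by $\pi/2$, and set

$$\mathbb J=GR,\qquad H=K^{1/2}SK^{-1/2},\qquad \omega=\frac{\delta(2\pi n+\phi)}J,\qquad \alpha=\frac{(2b-1)L+\rho}J.$$

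Then $\mathbb J^2=-I$ and $\omega=\omega_0+O(\delta)$. We seek a solution of the form

$$B=\delta^2K^{-1}(bI+H/L),\qquad C=-K^{-1}(\delta\omega\mathbb J+\delta^2\alpha I).$$

The matrix $B$ is symmetric. Moreover, $B/\delta^2\to\hat B:=bK^{-1}$ and $C/\delta\to\hat C:=-\omega_0K^{-1}\mathbb J$. All estimates below are uniform on compact parameter sets as $\delta\to0$.

**Step 2: expansion of the drift.** By (2) and (3),

$$\Gamma C=\frac\omega\delta\mathbb J+\alpha I-\hat C^\top\hat B^{-1}\hat C+o(1),\qquad \Gamma B=-bI-\frac HL+O(\delta).$$

Write $Q=Q_0+\tau(C+C^\top-aB)$ with $Q_0=(a+\tau)(I+\tau B)$. Since $\tau\|Q_0^{-1}\|\le1$,

$$Q^{-1}=Q_0^{-1}-\tau Q_0^{-1}(C+C^\top)Q_0^{-1}+O\big(\delta^2\|Q_0^{-1}\|\big).$$

Substitution into (5) gives, with an error that is $o(1)$ in $L^1(0,\infty)$,

$$\Lambda=\frac\omega\delta j\,\mathbb J+fI+\Xi_1+\Xi_2+\Xi_3+o(1), \tag{8}$$

where

$$f=\alpha j-\frac{b\tau j}{1+\delta^2\tau},\qquad \Xi_1=-j\Big[\hat C^\top\hat B^{-1}\hat C+\frac{\omega_0\tau}{a+\tau}\,\mathbb J(\hat C+\hat C^\top)\Big],$$

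$$\Xi_2=-\frac{H}{L\tau}\mathbf 1_{[1,\delta^{-2}]},\qquad \Xi_3=\frac b\tau\Big[\frac{I}{1+\delta^2\tau}-(I+\delta^2\tau\hat B)^{-1}\Big].$$

The $L^1$ errors are as follows.

- In the $\Gamma C$ term, replacing $(I+\tau B)^{-1}$ by $I$ costs $O\big(\delta^{-1}\int j\min(1,\delta^2\tau)\big)=O(\delta L)$. The other discarded terms there are $o(1)\,j$.
- The $\Gamma B$ term equals $-\tau j(bI+H/L)(I+\tau B)^{-1}$ up to $O(\delta L)$. Replacing $B$ by $\delta^2\hat B$ costs $O(1/L)$.
- The function $\tau j(I+\delta^2\tau\hat B)^{-1}-\tau^{-1}\mathbf 1_{[1,\delta^{-2}]}I$ is bounded in $L^1$. This yields $\Xi_2$ at cost $O(1/L)$.
- Replacing $\tau j$ by $1/\tau$ in front of the bracket in $\Xi_3$ costs $O(\delta^2L)$.

Each $\Xi_i$ is bounded in $L^1$, and $\|\Xi_3\|\lesssim\delta^2(1+\delta^2\tau)^{-2}$.

**Step 3: averaging.** Set

$$\vartheta(\tau)=-\frac\omega\delta\int_\tau^\infty j,\qquad U=e^{\vartheta\mathbb J},\qquad w(\tau)=\exp\int_0^\tau f,\qquad F=wUZ.$$

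The matrices $U^{\pm1}$ are bounded, $U(\infty)=I$, and $Z(0)=e^{\phi\mathbb J}$. By (8),

$$Z'=U^{-1}\big(\Xi_1+\Xi_2+\Xi_3+o(1)\big)UZ.$$

For a matrix $X$, let $X^\natural=\frac12(X-\mathbb JX\mathbb J)\in\operatorname{span}(I,\mathbb J)$ be its part that commutes with $\mathbb J$. Then

$$U^{-1}XU=X^\natural+(X-X^\natural)e^{2\vartheta\mathbb J}.$$

The function $\Xi_1/\vartheta'$ has supremum and total variation $O(\delta)$. On $[1,1/\delta]$, the function $\Xi_2/\vartheta'$ has supremum and total variation $O(1/L)$. Integration by parts shows that the corresponding oscillating terms have uniformly small primitives.

Also $\|U^{\pm1}-I\|\lesssim\min(1,1/(\delta\tau))$. Conjugation by $U$ therefore changes $\Xi_3$, and the restriction of $\Xi_2$ to $[1/\delta,\infty)$, by $o(1)$ in $L^1$.

After discarding pieces of $L^1$ norm $o(1)$, Lemma A.2 lets us replace the coefficient of the $Z$ equation by the one below. Its values commute on each interval, so the propagators are explicit.

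| Interval | Coefficient | Limit of the propagator |
|---|---|---|
| $[0,L]$ | $\Xi_1^\natural$ | $\exp\int_0^\infty\Xi_1^\natural$ |
| $[L,\delta^{-1}]$ | $\Xi_2^\natural$ | $e^{-H^\natural}$ |
| $[\delta^{-1},\delta^{-2}/L]$ | $\Xi_2$ | $e^{-H}$ |
| $[\delta^{-2}/L,\infty)$ | $\Xi_3$ | $\hat B^b$ |

For the last row, the propagator of $\Xi_3$ from $\tau=v/\delta^2$ to $\infty$ is

$$\big[(1+v)\hat B(I+v\hat B)^{-1}\big]^b. \tag{9}$$

Since $\tau j=(1+\tau)^{-1}-aj$, we have $w(\infty)=\delta\,e^{\rho+abJ+o(1)}$. Hence

$$F(\infty)/\delta\to\hat B^b\,e^{-H}\exp(\rho I+\phi\mathbb J+Y), \tag{10}$$

where $Y=abJ\,I-H^\natural+\int\Xi_1^\natural$ lies in $\operatorname{span}(I,\mathbb J)$ and depends smoothly on $(b,G,S)$ only.

**Step 4: the noise covariance.** Let $q(\tau)=J^{-1}\int_\tau^\infty j$. It decreases strictly from $1$, and $q(\tau)\le1/(J\tau)$. Since $U^{\pm1}$ and $Z^{\pm1}$ are bounded,

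$$\|F(\infty)F(\tau)^{-1}\|\lesssim\frac{w(\infty)}{w(\tau)}\lesssim\delta^{-(2b-1)q(\tau)}\Big(\frac{\delta^2(1+\tau)}{1+\delta^2\tau}\Big)^b.$$

The contribution of $[0,L]$ to $N/\delta^2$ is thus at most a constant times

$$\int_0^L\delta^{(4b-2)(1-q(\tau))}(1+\tau)^{2b-2}\,d\tau.$$

This tends to zero. On $[0,1]$ use dominated convergence, and on $[1,L]$ use $q\le q(1)<1$.

On $[L,\infty)$ the factor $\delta^{-(2b-1)q}$ is bounded. In the variable $v=\delta^2\tau$, the integrand of $N/\delta^2$ is dominated by a multiple of $v^{2b-2}(1+v)^{-2b}$. For fixed $v$, (9) gives $F(\infty)F(\tau)^{-1}\to[v\hat B(I+v\hat B)^{-1}]^b$. Therefore

$$\frac N{\delta^2}\to\int_0^\infty\big[v\hat B(I+v\hat B)^{-1}\big]^{2b}\frac{dv}{v^2}=\frac{\hat B}{2b-1}. \tag{11}$$

**Step 5: the limiting equations.** Absorb $Y$ into $(\rho,\phi)$, which is a smooth change of coordinates. By (10) and (11), the rescaled equations (4) converge to a system equivalent to

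$$\omega_0^2G^2=a\chi(b)K,\qquad e^{\rho I-S}e^{\phi\mathbb J'}=-P\mathbb J',$$

where $\mathbb J'=K^{-1/2}\mathbb JK^{1/2}$ and $P=(\omega_0/a)\,b^{-b}K^{b-1}\succ0$.

The first equation involves only $(b,G)$. It is solved by $b=\lambda$ and $G=K^{1/2}/(\det K)^{1/4}$. This solution is nondegenerate, because $\chi'>0$ and $\det G$ is fixed.

The second equation is solved by $\phi=-\pi/2$ and $\rho I-S=\log P$. Multiply its derivative on the right by $e^{-\phi\mathbb J'}$. Variations of $(\rho,S)$ then give all symmetric matrices, and the variation of $\phi$ gives $P\mathbb J'$. This last matrix is not symmetric, since otherwise $\mathbb J'$ would have real eigenvalues.

The full Jacobian is therefore block triangular and invertible. By Lemma A.1, equations (2)–(4) have exact solutions for all small $\delta$, with $b\to\lambda$. ∎

### B.2 Proof of Theorem 3.2

Rescale so that $\varepsilon=1$. Use coordinates $m=e^z$, $c=am$ and $b=a|m|^2+s$. Then $A_t=(g-1/T)P_t$, where

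$$P_t=\frac{(1-t)c+tb}{V_t},\qquad W(z,s):=\int_0^1P_t\,dt.$$

Both $P$ and $W$ are smooth near $s=0$.

**Step 1: a base point.** We find $z_0$ such that $|e^{z_0}|^2=\theta$, the value $W(z_0,0)=iv$ is purely imaginary, and the real $2\times2$ Jacobian $D=D_zW(z_0,0)$ is invertible. Under (B), the eigenvalues of $D$ will also have positive real parts.

*Case (B).* As $a\to\infty$, $W(z,0)\to\psi(e^z)$ in $C^1$, locally on $0<\operatorname{Im}z<\pi$. By Lemma 4.1(b), for large $a$ the function $\operatorname{Re}W$ has a zero on a fixed compact arc of $|m|^2=\theta$. Such zeros accumulate only at zeros of $\operatorname{Re}\psi$. There, the limiting Jacobian has eigenvalues $m\psi'(m)$ and its conjugate, so Lemma 4.1(c) applies.

*Case (A).* At $s=0$, put $\tilde Q=|1+m\tau|^2+\tau/a$. Then

$$W=mI_0+|m|^2I_1,\qquad I_k=\int_0^\infty\frac{\tau^k\,d\tau}{(1+\tau)\tilde Q}.$$

For small $|m|$ we have $\tilde Q\ge1+\tau/(2a)+|m|^2\tau^2$. So, as $m\to0$, $I_0$ tends to a constant $I_*>0$ and $I_1=O(\log(1/|m|))$. Hence $\operatorname{Re}W$ changes sign on every small circle about $0$. Further,

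$$\partial_zW=W-m^2\!\int_0^\infty\!\frac{\tau(1+\bar m\tau)^2}{(1+\tau)\tilde Q^2}d\tau,\qquad \partial_{\bar z}W=|m|^2I_1-|m|^2\!\int_0^\infty\!\frac{\tau|1+m\tau|^2}{(1+\tau)\tilde Q^2}d\tau.$$

Both integrals have modulus at most $I_1$. Thus $\det D=|\partial_zW|^2-|\partial_{\bar z}W|^2=(I_*^2+o(1))|m|^2>0$.

**Step 2: the noise term.** Since $\operatorname{Re}W=0$ at the base point, $\operatorname{Re}c<0$, and $\operatorname{Re}P_t$ changes sign once, from negative to positive. Hence there are $\alpha>0$ and a closed ball $\mathcal B$ about $(z_0,0)$ on which

$$\int_0^t\operatorname{Re}P\le-\alpha t\quad(t\le\tfrac12),\qquad \int_t^1\operatorname{Re}P\ge\alpha(1-t)\quad(t\ge\tfrac12).$$

Fix $g_{\max}\ge\max\big(1+a,\ \sup_{\mathcal B}|1-\bar c/b|\big)$. For $|g|\le g_{\max}$, define

$$R_0=\int_0^{1/2}|F_t|^{-2}dt,\qquad R_1=\int_{1/2}^1|F_1/F_t|^2dt.$$

The first integrand and its first derivatives in $(z,s,g)$ are $O\big((1+t/T)e^{-2\alpha t/T}\big)$. The same holds for the second with $1-t$ in place of $t$. So $R_0$ and $R_1$ are $O(T)$ in $C^1$.

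**Step 3: the run.** Let $n$ be an integer nearest to $v/(2\pi T)$. The drift $A$ generates the coupling with coordinates

$$z^+=(g-1/T)\,W(z,s)+2\pi in,\qquad s^+=e^{2\operatorname{Re}z^+}R_0+R_1. \tag{12}$$

Fixed points of (12) are critical points. They are the solutions of

$$\big(W(z,s),\,s\big)=\Big(\frac{T(2\pi in-z)}{1-Tg},\ e^{2\operatorname{Re}z}R_0+R_1\Big).$$

The left side is a local diffeomorphism at $(z_0,0)$. The right side is $(iv,0)+O(T)$ in $C^1$, as a function of $(z,s,g)$. Composing with the local inverse gives a contraction of $\mathcal B$ for small $T$. Its fixed point lies within $O(T)$ of $(z_0,0)$, has $s>0$, and is $O(T)$-Lipschitz in $g$.

Corrector Matching then returns $1-\bar c/b$. One full stage is therefore an $O(T)$-contraction of the disc $|g|\le g_{\max}$. Iterating from $g=0$ proves part 1.

The SB has $b=T$ and $c^2+c=aT$ with $c>0$ (see B.3). Its corrector $g=1-c/T$ thus satisfies $|g|\le1+a$. This proves part 2.

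**Step 4: stability.** On $\mathcal R$, the map $\Phi_h$ factors locally through the three real coordinates $(z,s)$. Its derivative has finite rank, and its nonzero eigenvalues are those of the Jacobian of (12). By the principle of linearized stability, it suffices to exclude eigenvalues $\zeta$ with $\operatorname{Re}\zeta\ge1$.

A complexified eigenvector $(\dot z,\dot s)$ for such a $\zeta$ satisfies

$$\zeta\dot z=-T^{-1}D\dot z+O\big(|\dot z|+|\dot s|/T\big),\qquad |\zeta||\dot s|\le O(T)\big((|\zeta|+1)|\dot z|+|\dot s|\big).$$

The second relation gives $|\dot s|=O(T)|\dot z|$, so $\dot z\ne0$. The first then gives $|(T\zeta+D)\dot z|=O(T)|\dot z|$. Under (B), $(\zeta'+D)^{-1}$ is uniformly bounded on $\operatorname{Re}\zeta'\ge0$. This is a contradiction for small $T$. ∎

### B.3 Proof of Theorem 3.3, Part 1

Rescale so that $T=1$. The SB coupling has $b=1$, $c>0$ and $a-c^2=\varepsilon c$. Indeed, this Gaussian has the correct marginals, and the cross term in its log-density is $x_0\cdot x_1/\varepsilon$. A stationary pair is determined by its coupling through (2) and (3). We show that any other stationary coupling forces both $\varepsilon>4$ and $a>4$.

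By (4), $0<|c|^2<ab$. After conjugating if necessary, write $c=-x+iy$ with $y\ge0$. If $y=0$, then $A$ is real and $c=aF_1>0$. Set

$$r=a-\frac{|c|^2}b,\quad \eta=\frac r\varepsilon,\quad \xi=x+\eta,\quad \rho=\frac{|c|}{\sqrt{ab}},\quad J_0=\int_0^1\frac{1-t}{V_t}dt,\quad J_1=\int_0^1\frac t{V_t}dt.$$

Here $\Gamma=1-\varepsilon-\bar c/b$ and $Q=|c+b\tau|^2/b+r+\varepsilon\tau$. Direct computation gives

$$V\operatorname{Re}A=(1-t)\big[(\varepsilon-1)x-|c|^2/b\big]-t\big[(\varepsilon-1)b-x\big]=\tfrac12(\dot V-\varepsilon)+\varepsilon D, \tag{13}$$

where $D(t)=(1-t)\xi-t(b-1)$.

Let $w=|F_1/F_t|^2$. By (13), $(Vw)'=\varepsilon(1-2D)w$. By (4), $Vw$ runs from $|c|^2/a$ to $b$, and this increment equals $\varepsilon\int w$. Hence

$$\int_0^1Dw\,dt=0,\qquad 2\log\frac1\rho=\varepsilon\int_0^1\frac{1-2D}V\,dt=\varepsilon\big[(1-2\xi)J_0+(2b-1)J_1\big]. \tag{14}$$

**Step 1: a solution other than the SB has $\xi>0$, $b>1$ and $y>0$.** The affine function $D$ either vanishes identically or changes sign at some $t_0\in(0,1)$. Let

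$$k=\exp\Big(\varepsilon\int_0^t\frac1V\Big),\qquad v=\exp\Big(-2\varepsilon\int_0^t\frac DV\Big).$$

Then $Vw$ is a constant multiple of $kv$, so (14) gives $\int k\dot v=0$. If $D$ changes sign, it follows that $v(1)-1=\int\big(1-k/k(t_0)\big)\dot v$, and this integrand has one sign. Thus one of the following holds:

- (I) $\xi\le0$, $b\le1$ and $2\log(1/\rho)\ge\varepsilon(J_0+J_1)$;
- (II) $\xi>0$, $b>1$ and $2\log(1/\rho)<\varepsilon(J_0+J_1)$.

Consider the strictly increasing function

$$f(s)=\int_0^\infty\frac{s\,d\tau}{a+(2|c|+s)\tau+b\tau^2}.$$

We have $f(\varepsilon)\le\varepsilon(J_0+J_1)$, with equality exactly when $y=0$. At $s=\varepsilon_*:=rb/|c|$, the denominator factors as $(|c|+b\tau)(a/|c|+\tau)$, which gives $f(\varepsilon_*)=2\log(1/\rho)$.

In case (I), $r\le\varepsilon|c|$, so $\varepsilon_*\le\varepsilon b\le\varepsilon$. Then

$$f(\varepsilon_*)\le f(\varepsilon)\le\varepsilon(J_0+J_1)\le f(\varepsilon_*).$$

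Equality throughout forces $y=0$, $b=1$ and $\varepsilon_*=\varepsilon$, which is the SB.

In case (II), $y=0$ would give $r>\varepsilon c$ and hence $\varepsilon_*>\varepsilon$. This contradicts $f(\varepsilon_*)<f(\varepsilon)$. From now on we assume (II), with $y>0$.

**Step 2: the winding inequality.** Let $\phi=\arg c\in(0,\pi)$. Then

$$y(J_0+J_1)<\int_0^\infty\frac{by\,d\tau}{|c+b\tau|^2}=\phi. \tag{15}$$

Taking arguments in $c=aF_1$ gives $y[(\varepsilon-1)J_0-J_1]+\phi\in2\pi\mathbb Z$. This number is positive by (15), so it is at least $2\pi$. Hence

$$y\big[(\varepsilon-1)J_0-J_1\big]>\pi. \tag{16}$$

**Step 3: $b<a$ and $\varepsilon>4$.** Suppose that $b\ge a$, and put $\tau_0=\sqrt{a/b}\le1$. The measure $d\tau/Q$ is invariant under $\tau\mapsto\tau_0^2/\tau$. Symmetrizing gives

$$J_1-\tau_0J_0=\frac12\int_0^\infty\frac{(1-\tau_0)(\tau-\tau_0)^2}{(1+\tau)(\tau+\tau_0^2)}\frac{d\tau}Q\ge0.$$

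By (16), $\kappa:=\varepsilon-1-\tau_0$ satisfies $\kappa yJ_0>\pi$. In particular $(\varepsilon-1)b>\sqrt{ab}>x$. Integrate (13), and use $J_1\ge\tau_0J_0$ and $2\tau_0x\le a+|c|^2/b$. This yields

$$\log\rho\le\log\frac{|c|}a\le J_0\Big[\kappa\big(x-\sqrt{ab}\big)+2\tau_0x-a-\frac{|c|^2}b\Big]\le-\kappa J_0\big(\sqrt{ab}-|c|\big)<-\pi\Big(\frac1\rho-1\Big).$$

That contradicts $\log(1/\rho)\le1/\rho-1$. So $b<a$.

Since $V_{1-t}-V_t=(2t-1)(a-b)$, we get $J_1>J_0$. Now (15) and (16) give

$$2yJ_0<\pi<(\varepsilon-2)\,yJ_0. \tag{17}$$

Therefore $\varepsilon>4$.

**Step 4: $a>4$.** Suppose that $a\le4$. Then $r<4$, $\eta<1$ and $|c|<4\rho$. We derive three inequalities and show that they are incompatible.

*A lower bound on $y$.* Write $\eta=e^{-2s}$ with $s>0$. From $V\ge(1-t)^2r+\varepsilon t(1-t)$ we get $\varepsilon J_0\le s/(\sqrt\eta\,\sinh s)$. Also $2/\varepsilon>\eta/2$. So (17) gives

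$$\frac y{\pi\sqrt\eta}>\frac{\sinh s}{s\,(1-\eta/2)}\ge1+\frac{s^2}6+\frac{e^{-2s}}2>\frac65 .$$

For the last step, the tangent to $e^{-2s}$ at $s=\log2$ gives $s^2/6+e^{-2s}/2\ge\frac1{32}+\frac14\log2>\frac15$. Consequently

$$y^2>14\eta. \tag{18}$$

*An upper bound on $|c|$.* By (14), $J_1>J_0$ and (17),

$$b-\xi<\frac{\log(1/\rho)}{\varepsilon J_0}<\frac4\pi\,\rho\log\frac1\rho\le\frac4{\pi e}<\frac12.$$

Hence $\xi+b-1>\frac12$. Let $\langle\cdot\rangle$ denote the average on $[0,1]$ with weight $w$. By (14), $\langle t\rangle=t_0=\xi/(\xi+b-1)$. Integrating $(tVw)'$ and using $\int w=b\eta/a$ gives

$$a/\eta=\langle V+\varepsilon t-2\varepsilon tD\rangle.$$

We have $V\le a+\varepsilon t(1-t)$ and $-tD=(b-1)t-(\xi+b-1)t(1-t)$. It follows that

$$1<\eta+\frac ra(2b-1)t_0.$$

With $M=\max(b,\xi)$, we have $(2b-1)t_0\le M$ and $r/a\le1-|c|^2/(4M)$. Therefore

$$x^2+y^2<4(M-1+\eta). \tag{19}$$

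*An upper bound on $q:=b-x$.* Combining (14) with $\int\dot V/V=\log(b/a)$ gives

$$\log\frac b{|c|}=J_0\big[\varepsilon(1-\xi)-x-a\big]+J_1\big[\varepsilon(b-1)+x+b\big].$$

The last bracket is positive because $x>-\eta>-1$. So the right side exceeds $J_0[\varepsilon(b-\xi)-(a-b)]$. With $\Delta=|c|^2-b^2$ we have $a-b=r+\Delta/b$, and hence

$$q<2\eta+\frac\Delta{b\varepsilon}+\frac{\log(b/|c|)}{\varepsilon J_0}. \tag{20}$$

*The contradiction.* If $\xi\ge b$, then (19) reads $(x-2)^2+y^2<8\eta$, which contradicts (18).

So $\xi<b$ and $q>0$. Then (19) gives both $y^2<4\eta+4q$ and $\Delta<4\eta$. Since also $y^2=\Delta+2bq-q^2$,

$$y^2<4\eta+\min(4,2b)\,q. \tag{21}$$

If $\Delta\ge0$, then (20) and (21) give $y^2<12\eta+2\Delta/\varepsilon<14\eta$.

If $\Delta<0$, then (17) bounds the last term of (20) by $(y/\pi)(b-|c|)/|c|\le(b-|c|)/3$. By (18), $|c|-x\ge y^2/(2|c|)>\eta$, so $b-|c|<q-\eta$. Thus $q<2\eta+(q-\eta)/3$, that is, $q<5\eta/2$. Then (21) again gives $y^2<14\eta$.

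Both cases contradict (18). Hence $a>4$. ∎

### B.4 Proof of Theorem 3.3, Parts 2 and 3

Again take $T=1$.

**Part 2.** In the coordinates $(m,s)$ of Section 4, equations (4) read $F_1/m=1$ and $N=s$. By (6) and (7), they converge locally uniformly as $a\to\infty$ to

$$e^{-\varepsilon\psi(m)}=1,\qquad N_\infty(m)=s,$$

where $N_\infty$ is smooth and positive. Since $\varepsilon>4$, Lemma 4.1(a) gives $m_0$ in the open upper half-disc with $\psi(m_0)=2\pi i/\varepsilon$. By Lemma 4.1(c), $\psi'(m_0)\neq0$. Lemma A.1 then gives stationary points with $b/a\to|m_0|^2$.

**Part 3.** Put $c=-b-\zeta/\log\varepsilon$, with $(b,\zeta)$ in a compact subset of $(1,a)\times\mathbb C$. As $\varepsilon\to\infty$,

$$\Gamma=-\varepsilon\big(1+O(1/\varepsilon)\big),\qquad Q=(a+\varepsilon\tau)(1+b\tau/\varepsilon)\big(1+O(1/\varepsilon)\big).$$

Up to an $L^1$ error of $O(\varepsilon^{-1}\log\varepsilon)$, it follows that

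$$\Lambda=-\frac{c\,\varepsilon}{(1+\tau)(a+\varepsilon\tau)}-\frac b{(1+\tau)(1+b\tau/\varepsilon)}.$$

Hence, uniformly in $\tau$,

$$F(\tau)=(1+o(1))\Big(\frac{1+\varepsilon\tau/a}{1+\tau}\Big)^{-c}\Big(\frac{1+\tau}{1+b\tau/\varepsilon}\Big)^{-b}.$$

In particular, $F(\infty)\to m:=e^\zeta(b/a)^b$.

To compute $N$, substitute $v=\varepsilon\tau$ on $\tau\le1$ and $v=\varepsilon/\tau$ on $\tau\ge1$. The two integrands converge to $|m|^2(1+v/a)^{-2b}$ and $(1+v/b)^{-2b}$, and are dominated by constant multiples of these functions. So

$$N\to\frac{a|m|^2+b}{2b-1}.$$

The limit of (4) is $am=-b$ together with $b=b^2/a+(a|m|^2+b)/(2b-1)$. The first equation locally determines $\zeta$, nondegenerately. The second then becomes

$$b^2-ab+a=0.$$

For $a>4$ this has the simple root $b=\frac12\big(a+\sqrt{a^2-4a}\big)\in(2,a)$. Lemma A.1 completes the proof. ∎
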